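# On maximization of a convex quadratic form over intersection of partially commuting ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_1,\dots,A_m$ be positive semidefinite $n\times n$ matrices with positive definite sum, and let $A$ be positive semidefinite. Join $i$ and $j$ by an edge when $A_iA_j\ne A_jA_i$, and let $s$ be the number of vertices in the largest connected component of the resulting graph. We show that the standard semidefinite relaxation (SDP) of the program

$$x^TAx\to\max\mid x^TA_ix\le 1,\ i=1,\dots,m \tag{P}$$

satisfies

$$\mathrm{Opt(SDP)}\le O(1)\ln(2s)\,\mathrm{Opt(P)}$$

with an absolute constant $O(1)$, whatever $m$ and $n$ are. A feasible solution of this quality is produced by an efficient randomized algorithm. The order $\ln(2s)$ is the true worst case for every graph; in particular, a path is as bad as a complete graph. Up to absolute constants, the case $s=1$ is the bound of Nesterov and Ye for commuting constraints, and the case $s=m$ is the bound of Nemirovski, Roos and Terlaky for a convex objective. Convexity of the objective cannot be dropped.

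**Key words.** semidefinite relaxations – quadratic programming – commuting matrices – Grothendieck inequality

## 1. Introduction

We are given $n\times n$ matrices $A_i\succeq0$, $i=1,\dots,m$, with $\sum_iA_i\succ0$, and a nonzero matrix $A\succeq 0$. We compare problem (P) with its relaxation

$$\mathrm{Tr}(AX)\to\max\mid \mathrm{Tr}(A_iX)\le1,\ i=1,\dots,m,\ X\succeq0, \tag{SDP}$$

and call the ratio $\mathrm{Opt(SDP)}/\mathrm{Opt(P)}\ge1$ the *gap* of the instance.

Nemirovski, Roos and Terlaky [9] proved that the worst gap is of order $\ln m$. They contrasted this with the case where all the $A_i$ commute, in which the gap is at most $\pi/2$. What happens when only some of the pairs commute? One might hope for a bounded gap when, say, every $A_i$ commutes with all but two of the others. The question does not seem to have been considered.

The *graph of an instance* has vertices $1,\dots,m$, with $i$ and $j$ adjacent when $A_iA_j\neq A_jA_i$. We call its connected components *clusters*, and write $s=s(G)$ for the number of vertices in the largest component of a graph $G$. Our main result is the inequality

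$$\mathrm{Opt(P)}\ge\frac{\mathrm{Opt(SDP)}}{\vartheta(s)},\qquad \vartheta(s)\le O(1)\ln(2s). \tag{1}$$

No other feature of the graph affects the order of the worst gap. Let $\Gamma(G)$ be the supremum of the gaps of instances with graph $G$ and $A\succeq0$. Then, with positive absolute constants $c$ and $C$,

$$c\ln(2s(G))\le\Gamma(G)\le C\ln(2s(G))\qquad\text{for every graph }G. \tag{2}$$

Thus the number of clusters is irrelevant, while commutation inside a cluster is of no help. In particular, the hope expressed above is false.

The closest earlier results are the following.

A) For an arbitrary symmetric $A$, the gap is at most $2\ln(2m^2)$, and it can be of order $\ln m$ even for $A\succ0$ [9]. Juditsky and Nemirovski [8] obtain the bound $3\ln(\sqrt3m)$ for the wider class of ellitopes. These bounds grow with the total number of constraints.

B) For $A\succeq0$, the gap is at most $\pi/2$ on the unit cube (Nesterov [10]) and, more generally, whenever $s=1$ (Nesterov [11], Ye [12]). Replacing the matrices of each cluster by their sum, one deduces the bound $\pi s/2$. We know of no better bound independent of $m$ and $n$, and (1) improves its dependence on $s$ exponentially.

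C) For indefinite $A$, the gap can be of order $\ln m$ already on the cube, where $s=1$ (Alon, Makarychev, Makarychev and Naor [2]). So (1) needs the assumption $A\succeq0$.

D) For a bilinear form on a product of two ellitopes with $m$ and $m'$ constraints, Juditsky, Kotsalis and Nemirovski [7, Theorem 3.1] bound the gap by $3\sqrt{\ln(4m)\ln(4m')}$. They point out that the known absolute-constant bounds rely on diagonality of the constraints. We shall replace $m,m'$ by the cluster sizes $s,s'$, with a larger absolute factor.

Clusters need not be diagonal blocks. For example, let $\mathbf R^n=\mathbf R^d\otimes\dots\otimes\mathbf R^d$, and let the matrices of the $j$-th cluster act on the $j$-th factor. The $A_i$ may then generate the algebra of all $n\times n$ matrices. There is no common eigenbasis in which to round coordinate by coordinate, as in B), and the union bound behind A) costs $\ln m$. We generate a random vector as in [9] and then repair it by solving a convex program. The main work is to show that the repair is cheap. The constant we get in (1) is large, and we make no attempt to optimize it.

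Section 2 describes the algorithm and proves (1). Section 3 contains the lower bound in (2). In Sect. 4 we give a deterministic version of the algorithm, polynomial for fixed $s$. Section 5 deals with coupled right hand sides, linear terms and bilinear forms.

## 2. Main result

For $S\succeq0$ we write $\|x\|_S^2=x^TSx$, and we put $p(x)=\max_ix^TA_ix$. Set

$$k=15+\lceil6\log_2s\rceil,\qquad \vartheta=\vartheta(s)=2^{15}k .$$

Since $2^k\ge k$ and $2^k\ge2^{15}s^6$, we have

$$4^k\ge\vartheta s^6. \tag{3}$$

The algorithm has two stages. In describing it we speak of exact eigenbases and exact solutions of convex programs, with the usual understanding that these are computed to a prescribed accuracy. The bounds on the gap do not depend on this convention.

*Preprocessing.* 1) Find an optimal solution $X_*$ of (SDP), and scale $A$ so that $\mathrm{Opt(SDP)}=1$.

2) Write $X_*=FF^T$ with an $n\times n$ matrix $F$. Multiplying $F$ on the right by an orthogonal matrix, make $F^TAF$ diagonal. This device from [9] ensures that

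$$\|F\xi\|_A^2=\mathrm{Tr}(AX_*)=1\qquad\text{for all }\xi\in\{\pm1\}^n. \tag{4}$$

*Generation of feasible solutions.* Draw $\xi$ uniformly from $\{\pm1\}^n$ and set $g=F\xi$. Find a minimizer $z$ in the convex program

$$\Phi(g)=\min_z\left\{p(z)+\vartheta\|g-z\|_A^2\right\}. \tag{5}$$

Return $x=z/\sqrt{p(z)}$ if $z\ne0$, and $x=0$ otherwise.

**Proposition 1.** *Let $A\succeq0$, $A\ne0$, and let every cluster have at most $s$ elements. Then the vector $x$ is always feasible for* (P)*, and*

$$\mathrm{Prob}\left\{x^TAx\ge\frac{\mathrm{Opt(SDP)}}{\vartheta(s)}\right\}\ge\frac59 .$$

**Corollary 1.** *Under the same assumptions, $\mathrm{Opt(SDP)}\le\vartheta(s)\,\mathrm{Opt(P)}$.*

*Proposition ⇒ Corollary:* The event in question has positive probability, so it contains at least one outcome. □

*Proof of Proposition.* $1^0$. All random objects below are defined on one finite probability space, every point of which has positive probability. Call a random vector $g$ *regular* if

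$$\mathbf E(u^Tg)^{2k}\le k^k\left(\mathbf E(u^Tg)^2\right)^k\qquad\text{for all }u\in\mathbf R^n,$$

and call $\mathbf Egg^T$ its covariance. Nonrandom linear images of regular vectors are regular. The vector $\xi$ is regular, since termwise comparison with Gaussian moments gives

$$\mathbf E(u^T\xi)^{2k}\le(2k-1)!!\,\|u\|_2^{2k}\le k^k\|u\|_2^{2k}.$$

Hence $F\xi$ is regular, with covariance $X_*$. The core of the proof is the following approximation statement.

**Lemma 1.** *Let every cluster have at most $s$ elements. Let $g$ be a regular vector whose covariance $X$ is feasible for* (SDP)*, and let $\bar A=\sum_i\mu_iA_i$ be a nonrandom convex combination of the $A_i$. Then*

$$\mathbf E\min_z\left\{p(z)+\vartheta\|g-z\|_{\bar A}^2\right\}\le\frac\vartheta9 .$$

Let us deduce the Proposition. The minimum in (5) is attained and $x$ is feasible, because $\sum_iA_i\succ0$. Problem (SDP) is strictly feasible with optimal value 1, so by duality $A\preceq\bar A$ for some convex combination $\bar A$ of the $A_i$. By Lemma 1, $\mathbf E\Phi(g)\le\vartheta/9$. Hence $\Phi(g)\le\vartheta/4$ with probability at least $5/9$. In this event $p(z)\le\vartheta/4$ and $\|g-z\|_A\le1/2$. By (4), $\|z\|_A\ge1/2$, and therefore $x^TAx\ge1/\vartheta$.

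Replacing a random vector by a bounded one and absorbing the error is the scheme of the truncation proof of Grothendieck's inequality; see Alon and Naor [3]. Lemma 1 is our substitute for coordinatewise truncation. It is proved in $5^0$, after three auxiliary statements.

$2^0$. First we estimate what is lost when the coefficients of a quadratic form may depend on its random argument.

**Lemma 2.** *Let $g$ be regular with covariance $X$, and let $S_r\succeq0$ be finitely many nonrandom matrices. Let $c_r$ be random variables, arbitrarily dependent on $g$, such that $0\le c_r\le\bar c_r$ with nonrandom $\bar c_r$. Then*

$$\mathbf E\sum_rc_r\,g^TS_rg\le4k\sum_r\left(\mathbf Ec_r+4^{-k}\bar c_r\right)\mathrm{Tr}(XS_r).$$

*Proof.* By additivity it suffices to treat one term with $S=uu^T$. Let $Y=(u^Tg)^2$ and $y=\mathbf EY=\mathrm{Tr}(XS)$. We may assume $y>0$. We have $Y\le4ky+Y^k/(4ky)^{k-1}$ and $\mathbf EY^k\le(ky)^k$. Hence $\mathbf E\,cY\le4ky\,\mathbf Ec+4ky\,4^{-k}\bar c$. □

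$3^0$. Let $I_1,\dots,I_N$ be the clusters. Adding zero matrices to them, we may assume that every $I_j$ has exactly $s$ elements. Let $\mathcal A_j$ be the real algebra generated by the identity matrix and the $A_i$, $i\in I_j$. It is closed under transposition and contains all functions of its symmetric elements. Elements of different algebras $\mathcal A_j$ commute.

Given arbitrary random weights $\lambda_i\ge0$, put

$$D_j=\frac1s\sum_{i\in I_j}A_i,\qquad\Lambda_j=\sum_{i\in I_j}\lambda_i,\qquad W_j=\sum_{i\in I_j}\Big(\lambda_i+\frac{\Lambda_j}s\Big)A_i. \tag{6}$$

Since $A_i\preceq sD_j$ for $i\in I_j$, we have

$$\Lambda_jD_j\preceq W_j\preceq2s\Lambda_jD_j. \tag{7}$$

Let $\varphi(t)=t/(1+t)$. Diagonalization shows that for every $W\succeq0$,

$$v^T\varphi(W)v=\min_z\left\{\|z\|_W^2+\|v-z\|_2^2\right\}. \tag{8}$$

Lemma 2 applies to a random matrix that is bounded and is diagonal in a nonrandom basis. The matrix $\varphi(W_j)$ is bounded, but its eigenbasis is random. We now majorize it by a short sum of matrices having both properties.

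**Lemma 3.** *Let $L=2s^2$ and $\beta=16s^2$. For every $j$ there exist nonrandom symmetric matrices $C_{j1},\dots,C_{jL}\in\mathcal A_j$ and random matrices $U_{j\ell}=f_{j\ell}(C_{j\ell})$, with random scalar functions $f_{j\ell}$, such that*

$$\begin{array}{ll}(a)&0\preceq U_{j\ell}\preceq\beta I,\quad \ell=1,\dots,L;\\[2pt](b)&\varphi(W_j)\preceq\sum_\ell U_{j\ell};\\[2pt](c)&\mathbf E\sum_\ell U_{j\ell}\preceq30\,\mathbf EW_j.\end{array} \tag{9}$$

*Proof.* We drop the index $j$, and $i$ runs over the cluster. On the event $\Lambda=0$ we have $W=0$, and there all $U_\ell$ are taken to be zero. We may assume $\mathbf E\Lambda>0$.

$3^0$.a) *Grouping the values of $\Lambda$.* Give each positive value $t$ of $\Lambda$ the mass $t\,\mathrm{Prob}\{\Lambda=t\}/\mathbf E\Lambda$. These masses sum to 1. Scan the values in increasing order, and open a new group whenever adding the next value would bring the mass of the current group above $1/s$. Every group is then a single value or has mass at most $1/s$. Two consecutive groups have total mass greater than $1/s$, so there are at most $2s-1$ groups.

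For a group $J$, let $a_J\le b_J$ be its smallest and largest values, and let $\chi_J$ be the indicator of the event $\Lambda\in J$. Put

$$e_J=\mathbf E\{\Lambda\chi_J\}>0,\qquad\bar W_J=\mathbf E\{W\chi_J\}.$$

Then $\sum_J\bar W_J=\mathbf EW$, and by (7),

$$e_JD\preceq\bar W_J\preceq2se_JD. \tag{10}$$

Let $P_J,Q_J,R_J$ be the spectral projectors of $D$ for the intervals

$$[0,1/b_J],\qquad(1/b_J,1/a_J],\qquad(1/a_J,\infty).$$

The middle intervals of different groups are disjoint. If $J$ is a single value then $Q_J=0$, and otherwise $e_J\le\mathbf E\Lambda/s$. Therefore

$$\sum_Je_JDQ_J\preceq\frac{\mathbf E\Lambda}sD\preceq\frac1s\mathbf EW. \tag{11}$$

$3^0$.b) *One linear map for each group.* By (10), the form $\bar W_J$ is positive definite on $\mathrm{Im}\,R_J$. Let $Z_Jv$ be the minimizer of $\|z\|_{\bar W_J}$ over $z\in P_Jv+\mathrm{Im}\,R_J$. This is the minimization that defines a shorted operator [4]. Explicitly, with $\dagger$ denoting the pseudoinverse,

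$$Z_J=P_J-(R_J\bar W_JR_J)^\dagger R_J\bar W_JP_J\in\mathcal A .$$

Comparing the minimizer with $z=P_Jv$ and using (10), we get

$$e_JZ_J^TDZ_J\preceq Z_J^T\bar W_JZ_J\preceq P_J\bar W_JP_J\preceq2se_JDP_J,$$

so that

$$Z_J^TDZ_J\preceq\frac{2s}{b_J}I. \tag{12}$$

Comparing it with $z=v-Q_Jv$, we get

$$Z_J^T\bar W_JZ_J\preceq2\bar W_J+2Q_J\bar W_JQ_J\preceq2\bar W_J+4se_JDQ_J. \tag{13}$$

$3^0$.c) *The majorant.* Suppose that $\Lambda\in J$. Let $Q'$ and $T$ be the spectral projectors of $D$ for $(1/b_J,1/\Lambda]$ and $(1/\Lambda,\infty)$. Then

$$P_J+Q'+T=I,\qquad DQ'\preceq DQ_J,\qquad\Lambda DQ'\preceq Q',\qquad T\preceq\Lambda D.$$

In (8) take $z=Z_Jv+Q'v$. Then $v-z=Tv-y$, where $y=Z_Jv-P_Jv\in\mathrm{Im}\,R_J$. We have $\Lambda\ge a_J$, and the vectors $y$ and $P_Jv$ are $D$-orthogonal. Hence

$$\|y\|_2^2\le\Lambda\|y\|_D^2\le\Lambda\|Z_Jv\|_D^2\le\|Z_Jv\|_W^2 .$$

Using (7) once more, we obtain

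$$\begin{aligned}v^T\varphi(W)v&\le2\|Z_Jv\|_W^2+2\|Q'v\|_W^2+2\|Tv\|_2^2+2\|y\|_2^2\\&\le4\|Z_Jv\|_W^2+v^T\left(4s\Lambda DQ'+2T\right)v .\end{aligned}$$

Thus (9.$b$) holds for the matrices

$$U_0=4s\Lambda DQ'+2T,\qquad U_{J,i}=4\chi_J\Big(\lambda_i+\frac\Lambda s\Big)Z_J^TA_iZ_J .$$

Here $U_0$ is a random function of $D$, and $U_{J,i}$ is a random multiple of the nonrandom matrix $Z_J^TA_iZ_J\in\mathcal A$. There are at most $1+s(2s-1)\le L$ of them, and we complete the list with zeros.

All these matrices are positive semidefinite. Moreover, $U_0\preceq4sI$, and by (7) and (12),

$$U_{J,i}\preceq4\chi_JZ_J^TWZ_J\preceq8s\Lambda\chi_JZ_J^TDZ_J\preceq16s^2I .$$

This gives (9.$a$). Finally, by (11) and (13),

$$\mathbf E\sum_{J,i}U_{J,i}=4\sum_JZ_J^T\bar W_JZ_J\preceq24\,\mathbf EW,$$

$$\mathbf EU_0\preceq4s\sum_Je_JDQ_J+2(\mathbf E\Lambda)D\preceq6\,\mathbf EW,$$

which gives (9.$c$). □

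$4^0$. Next we combine the clusters without paying for their number. For $\Theta\subset\{1,\dots,N\}$, write $W_\Theta=\sum_{j\in\Theta}W_j$. We pick one of the $L$ matrices of Lemma 3 in every cluster and average over all such choices. This is the standard way of making incompatible quantum observables jointly measurable (see [6]), applied in each cluster independently.

**Lemma 4.** *For arbitrary random weights $\lambda_i\ge0$, every nonrandom $\Theta$, and every regular $g$ with covariance $X$,*

$$\mathbf E\,g^T\varphi(W_\Theta)g\le4k\left[30\,\mathrm{Tr}(X\,\mathbf EW_\Theta)+32s^44^{-k}\,\mathrm{Tr}X\right].$$

*Proof.* In this proof $j$ runs over $\Theta$, and $K=L\beta=32s^4$.

For numbers $w_j\ge0$, the function $h(t)=1-\prod_j(1-t\varphi(w_j))$ is concave on $[0,1]$ and vanishes at $0$. Since $1+\sum_jw_j\le\prod_j(1+w_j)$, we have

$$\varphi\Big(\sum_jw_j\Big)\le h(1)\le Kh(1/K).$$

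The matrices $W_j$ commute, so

$$\varphi(W_\Theta)\preceq K\Big[I-\prod_j\big(I-\varphi(W_j)/K\big)\Big].$$

By (9.$a$) and (9.$b$),

$$I-\varphi(W_j)/K\succeq\frac1L\sum_{\ell=1}^L\big(I-U_{j\ell}/\beta\big)\succeq0 .$$

These inequalities may be multiplied over $j$. Indeed, both sides of the $j$-th inequality lie in $\mathcal A_j$, so when one factor is replaced, the difference is a product of commuting positive semidefinite matrices. Expanding the product, we arrive at

$$\varphi(W_\Theta)\preceq\mathop{\rm Ave}_\sigma Y_\sigma,\qquad Y_\sigma=K\Big[I-\prod_j\big(I-U_{j\sigma(j)}/\beta\big)\Big], \tag{14}$$

where the average is over all maps $\sigma:\Theta\to\{1,\dots,L\}$.

Fix $\sigma$. The nonrandom matrices $C_{j\sigma(j)}$ commute, so they have a common orthonormal eigenbasis. This basis diagonalizes every realization of the $U_{j\sigma(j)}$ and of $Y_\sigma$. Comparing diagonal entries gives

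$$0\preceq Y_\sigma\preceq KI,\qquad Y_\sigma\preceq L\sum_jU_{j\sigma(j)} .$$

Apply Lemma 2 with the $S_r$ being the projectors onto the basis vectors. It yields

$$\mathbf E\,g^TY_\sigma g\le4k\Big[L\sum_j\mathrm{Tr}\big(X\,\mathbf EU_{j\sigma(j)}\big)+4^{-k}K\,\mathrm{Tr}X\Big].$$

Averaging over $\sigma$ and using (14) and (9.$c$) completes the proof. □

$5^0$. We can now prove Lemma 1. Denote by $\Psi$ the random minimum in its statement.

$5^0$.a) *Multipliers.* For each outcome, the optimality conditions provide weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that

$$\Psi=\min_z\Big\{\sum_i\lambda_iz^TA_iz+\vartheta\|g-z\|^2_{\bar A}\Big\}.$$

Define $\Lambda_j$ and $W_j$ from these random weights by (6). Introduce also the nonrandom quantities

$$\nu_j=\sum_{i\in I_j}\mu_i,\qquad V_j=\vartheta s\nu_jD_j,\qquad V_\Theta=\sum_{j\in\Theta}V_j .$$

With $W=\sum_jW_j$ and $V=\sum_jV_j$, we have $\sum_i\lambda_iA_i\preceq W$ and $\vartheta\bar A\preceq V$. Therefore

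$$\Psi\le\min_z\left\{\|z\|_W^2+\|g-z\|_V^2\right\}. \tag{15}$$

Since $X$ is feasible for (SDP),

$$\mathrm{Tr}(XW)\le2,\qquad\mathrm{Tr}(XV)\le\vartheta s. \tag{16}$$

$5^0$.b) *Passing to a commuting pair.* The matrices $W_j$ and $V_j$ need not commute, so we keep only one of them in each cluster. Let $H=\{j:\Lambda_j>\vartheta s\nu_j\}$, a random set. By (7), $V_j\preceq W_j$ for $j\in H$, and $W_j\preceq2sV_j$ for $j\in H^c$. Hence, for every $z$,

$$\|z\|^2_{W_{H^c}}\le2\|g\|^2_{W_{H^c}}+4s\|g-z\|^2_{V_{H^c}},\qquad\|g-z\|^2_{V_H}\le2\|g\|^2_{V_H}+2\|z\|^2_{W_H}.$$

Substituting into (15) and using $4s+1\le6s$, we get

$$\Psi\le2g^T(W_{H^c}+V_H)g+3\min_z\left\{\|z\|^2_{W_H}+2s\|g-z\|^2_{V_{H^c}}\right\}.$$

The matrices $W_H$ and $V_{H^c}$ commute, so the last minimum can be computed in a common eigenbasis. With $\psi(a,b)=ab/(a+b)$ and $\psi(0,0)=0$, the result is

$$\Psi\le2g^T(W_{H^c}+V_H)g+3g^T\psi(W_H,2sV_{H^c})g. \tag{17}$$

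$5^0$.c) *The first term of* (17). We have $W_{H^c}+V_H=\sum_ic_iA_i$, where for $i\in I_j$

$$c_i=\lambda_i+\Lambda_j/s\quad\text{if }j\notin H,\qquad c_i=\vartheta\nu_j\quad\text{if }j\in H.$$

In both cases $c_i\le\lambda_i+\Lambda_j/s$ and $c_i\le\bar c_i:=2\vartheta s\nu_j$. Thus $\sum_ic_i\le2$ and $\sum_i\bar c_i=2\vartheta s^2$. By Lemma 2 and (3),

$$\mathbf E\,g^T(W_{H^c}+V_H)g\le4k\left(2+2\vartheta s^24^{-k}\right)\le16k. \tag{18}$$

$5^0$.d) *Removing the dependence on $H$.* We use decoupling by a random partition, as in Bourgain and Tzafriri [5]. Let $\mathrm{Ave}_\Theta$ denote the average over all subsets $\Theta$ of $\{1,\dots,N\}$. We claim that for every outcome

$$\psi(W_H,2sV_{H^c})\preceq4\mathop{\rm Ave}_\Theta\psi(W_{H\cap\Theta},2sV_{H^c\setminus\Theta})\preceq4\mathop{\rm Ave}_\Theta\psi(W_\Theta,2sV_{\Theta^c}). \tag{19}$$

The function $\psi$ is nondecreasing and subadditive in each argument. For the first inequality, work in a common eigenbasis of the $W_j$, $j\in H$, and the $V_j$, $j\notin H$. Split both $H$ and $H^c$ by $\Theta$. Subadditivity bounds the left hand side by a sum of four terms. These terms have the same average, because for uniformly distributed $\Theta$ the sets $H\cap\Theta$ and $H^c\cap\Theta$ are independent uniformly distributed subsets of $H$ and $H^c$.

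The second inequality holds for each $\Theta$ separately. It follows from monotonicity of $\psi$ in a common eigenbasis of the $W_j$, $j\in\Theta$, and the $V_j$, $j\notin\Theta$.

$5^0$.e) *The second term of* (17). Fix $\Theta$. The matrix $M=2sV_{\Theta^c}$ is nonrandom and commutes with $W_\Theta$. Let $M=\sum_{t>0}t\Pi_t$ be its spectral decomposition. Then

$$g^T\psi(W_\Theta,M)g=\sum_{t>0}t\,(\Pi_tg)^T\varphi(W_\Theta/t)(\Pi_tg).$$

Apply Lemma 4 to the regular vector $\Pi_tg$, whose covariance is $\Pi_tX\Pi_t$, and to the weights $\lambda_i/t$. Multiply by $t$ and sum. Since $\sum_{t>0}\Pi_tW_\Theta\Pi_t\preceq W_\Theta$, we obtain

$$\mathbf E\,g^T\psi(W_\Theta,M)g\le4k\left[30\,\mathrm{Tr}(X\,\mathbf EW_\Theta)+32s^44^{-k}\,\mathrm{Tr}(XM)\right].$$

By (16), the averages over $\Theta$ of the two traces are at most $1$ and $\vartheta s^2$, respectively. Hence (19) and (3) give

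$$\mathbf E\,g^T\psi(W_H,2sV_{H^c})g\le16k\,(30+32)=992k. \tag{20}$$

From (17), (18) and (20),

$$\mathbf E\Psi\le32k+2976k=3008k\le\vartheta/9 .$$

This proves Lemma 1, and with it the Proposition. □

## 3. Sharpness of (1)

Let $\Gamma_s$ be the supremum of the gaps of all instances with $s$ constraints and a positive semidefinite objective, with no assumption on commutation. By [9, Proposition 2], there is an absolute constant $\kappa>0$ such that $\Gamma_s\ge\kappa\ln s$ for all $s\ge3$. Every gap is at least 1, so the lower bound in (2) is a consequence of the following statement.

**Proposition 2.** *For every graph $G$ with $s=s(G)\ge2$ one has $\Gamma(G)\ge\Gamma_s$.*

*Proof.* Take any instance in $\mathbf R^d$ with objective matrix $B\succeq0$ and constraint matrices $B_1,\dots,B_s$. Let $\mathcal T$ be a spanning tree of a largest component of $G$, and number its vertices $1,\dots,s$.

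Introduce a variable $x_e\in\mathbf R^d$ for each edge $e$ of $\mathcal T$. For each vertex $i\le s$, choose an edge $e(i)$ of $\mathcal T$ incident to $i$. For $\rho\ge1$ define

$$x^TAx=x_{e(1)}^TBx_{e(1)},\qquad x^TA_ix=x_{e(i)}^TB_ix_{e(i)}+\rho\sum_{e\ni i}\|x_e-x_{e(i)}\|_2^2,\quad i\le s,$$

and put $A_i=0$ for $i>s$.

If all the $x^TA_ix$ vanish, then all the $x_e$ coincide, because $\mathcal T$ is connected. They are then zero, because $\sum_iB_i\succ0$. Thus $\sum_iA_i\succ0$. If distinct vertices $i,j$ are not adjacent in $G$, then $A_i$ and $A_j$ involve disjoint sets of variables, so $A_iA_j=A_jA_i=0$.

Let $Y$ be feasible for the relaxation of the original instance. The matrix all of whose $d\times d$ blocks equal $Y$ is feasible for the relaxation of the new instance and has the same objective value. So the optimal value of the relaxation does not decrease.

As $\rho\to\infty$, the compact feasible sets of the new quadratic programs decrease to

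$$\{x:\ \text{all }x_e\text{ equal one vector }y,\ \ y^TB_iy\le1,\ i=1,\dots,s\}.$$

Their optimal values therefore converge to that of the original program. Consequently, the lower limit of the new gaps is at least the original gap.

It remains to make the graph exactly $G$. For every edge $\{i,j\}$ of $G$, append two scalar variables that do not enter the objective. Let $A_i$ and $A_j$ act on them as two noncommuting positive definite $2\times2$ diagonal blocks, and let the other constraint matrices act on them as zero. This changes neither optimal value. □

For example, let $G$ be a path with $m$ vertices. Every constraint then commutes with all but at most two of the others, and the constraints split into two commuting families. The worst gap is nevertheless of order $\ln m$.

## 4. Derandomization

The proof of Proposition 1 uses only three properties of $\xi$: its entries are $\pm1$, its covariance is $I$, and it is regular. All three remain valid when the entries are uniform signs that are only $2k$-wise independent. Limited independence is used in the same way in [3].

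A small sample space of such vectors is given by the standard construction (cf. [1]). Take a power of two $q\ge2$ with $n\le q\le2n$. Evaluate a uniformly random polynomial of degree less than $2k$ over the field with $q$ elements at $n$ distinct points, and convert one fixed bit of each value into a sign. The sample space has at most $(2n)^{2k}$ points. Running the second stage of the algorithm on all of them and keeping the best output, we obtain

**Proposition 3.** *Under the assumptions of Proposition 1, a feasible solution $x$ of* (P) *with $x^TAx\ge\mathrm{Opt(SDP)}/\vartheta(s)$ can be found deterministically by carrying out the preprocessing and solving $(2n)^{O(\ln(2s))}$ convex programs of the form* (5).

The number of programs is polynomial in $n$ for every fixed $s$, and quasi-polynomial in the size of the instance in general.

## 5. Extensions

We give three further consequences of the above results. The constraint matrices are again positive semidefinite with positive definite sum, and their clusters have at most $s$ elements.

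*Coupled right hand sides.* Let $A\succeq0$, and let $\mathcal S$ be a nonempty compact convex subset of $\mathbf R^m_+$. Following [9], consider the problem

$$x^TAx\to\max\mid x^TA_ix\le t_i,\ i=1,\dots,m,\ t\in\mathcal S \tag{P$^+$}$$

and its relaxation

$$\mathrm{Tr}(AX)\to\max\mid\mathrm{Tr}(A_iX)\le t_i,\ i=1,\dots,m,\ X\succeq0,\ t\in\mathcal S. \tag{SDP$^+$}$$

Then

$$\mathrm{Opt(SDP^+)}\le\vartheta(s)\,\mathrm{Opt(P^+)}.$$

To see this, fix the $t$-component of an optimal solution of the relaxation. For $\epsilon>0$ the matrices $A_i/(t_i+\epsilon)$ have the same graph as the $A_i$. Apply Corollary 1 to them and let $\epsilon\to0$, using compactness of the feasible sets.

*Linear terms.* Let the objective of (P) be replaced by $x^TAx+2b^Tx$, with $A\succeq0$. The relaxation maximizes $\mathrm{Tr}(AX)+2b^Tx$ subject to $X\succeq xx^T$ and $\mathrm{Tr}(A_iX)\le1$, $i=1,\dots,m$. These constraints imply $p(x)\le1$. Hence the value of the relaxation is at most

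$$\vartheta(s)\,\mathrm{Opt(P)}+\max_{p(x)\le1}2b^Tx .$$

The true optimal value is at least $\mathrm{Opt(P)}$, by symmetry of the feasible set. It is also at least the second summand, since $A\succeq0$. So the relaxation is tight within the factor $\vartheta(s)+1$.

*Bilinear forms.* Let $A'_1,\dots,A'_{m'}$ be a second family of positive semidefinite matrices with positive definite sum, whose clusters have at most $s'$ elements. Put $p'(y)=\max_iy^TA_i'y$. For an arbitrary nonzero matrix $B$ of the appropriate size, consider

$$x^TBy\to\max\mid p(x)\le1,\ p'(y)\le1. \tag{B}$$

Let (SDP$_B$) be the semidefinite relaxation of this problem in the variables $(x,y)$. Although the objective is indefinite, an inequality of Grothendieck type holds.

**Proposition 4.** *In this situation,*

$$\mathrm{Opt(SDP}_B)\le\tfrac12\sqrt{\vartheta(s)\vartheta(s')}\ \mathrm{Opt(B)}\le O(1)\sqrt{\ln(2s)\ln(2s')}\ \mathrm{Opt(B)}.$$

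*Proof.* Scale $B$ so that $\mathrm{Opt(SDP}_B)=1$. By duality, there exist $a\in[0,1]$ and convex combinations $\bar A$, $\bar A'$ of the two families such that

$$x^TBy\le a\|x\|^2_{\bar A}+(1-a)\|y\|^2_{\bar A'}\qquad\text{for all }x,y.$$

Replacing $(x,y)$ by $(tx,\pm y/t)$ and taking the infimum over $t>0$, we get

$$|x^TBy|\le\|x\|_{\bar A}\|y\|_{\bar A'}. \tag{21}$$

Write an optimal solution of (SDP$_B$) as $FF^T$, and let $(g,g')=F\xi$, where $\xi$ is a vector of independent uniform signs. Then

$$\mathbf E\,g^TBg'=1,\qquad \mathbf E\|g\|^2_{\bar A}\le1,\qquad\mathbf E\|g'\|^2_{\bar A'}\le1.$$

The vectors $g$ and $g'$ are regular for every value of $k$. Applying Lemma 1 to each family, we find random vectors $z,z'$ with

$$\mathbf Ep(z)\le\frac{\vartheta(s)}9,\qquad\mathbf Ep'(z')\le\frac{\vartheta(s')}9,\qquad\mathbf E\|g-z\|^2_{\bar A}\le\frac19,\qquad\mathbf E\|g'-z'\|^2_{\bar A'}\le\frac19 .$$

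Write $z=g-(g-z)$ and $z'=g'-(g'-z')$. By (21) and the Cauchy–Schwarz inequality,

$$\mathbf E\,z^TBz'\ge1-\frac13-\frac13-\frac19=\frac29 .$$

On the other hand,

$$\mathbf E\,z^TBz'\le\mathrm{Opt(B)}\ \mathbf E\sqrt{p(z)p'(z')}\le\frac19\sqrt{\vartheta(s)\vartheta(s')}\ \mathrm{Opt(B)}.$$

The two estimates together give the claim. □

## References

1. Alon, N., Babai, L., Itai, A. (1986): A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**, 567–583
2. Alon, N., Makarychev, K., Makarychev, Y., Naor, A. (2006): Quadratic forms on graphs. Invent. Math. **163**, 499–522
3. Alon, N., Naor, A. (2006): Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. **35**, 787–803
4. Anderson, W.N., Trapp, G.E. (1975): Shorted operators. II. SIAM J. Appl. Math. **28**, 60–71
5. Bourgain, J., Tzafriri, L. (1987): Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math. **57**, 137–224
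6. Heinosaari, T., Miyadera, T., Ziman, M. (2016): An invitation to quantum incompatibility. J. Phys. A **49**, 123001
7. Juditsky, A., Kotsalis, G., Nemirovski, A. (2021): Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389
8. Juditsky, A., Nemirovski, A. (2020): Statistical Inference via Convex Optimization. Princeton University Press
9. Nemirovski, A., Roos, C., Terlaky, T. (1999): On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473
10. Nesterov, Yu. (1998): Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Software **9**, 141–160
11. Nesterov, Yu. (1998): Global quadratic optimization via conic relaxation. Discussion Paper, CORE, Université catholique de Louvain
12. Ye, Y. (1999): Approximating quadratic programming with bound and quadratic constraints. Math. Program. **84**, 219–226
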